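# How Much Missing Information Can Be Mended? A Threshold for Clustering Random Flats

Claude

*Autonomous unpublished manuscript*

**Abstract.** A record with $k$ of its $d$ features missing is a $k$-flat in $\mathbb R^d$. Daltrophe, Dolev and Lotker proposed to cluster random flats that meet separated unit balls by their pairwise distances, for $k\le d/2$ and large $d$. We determine how far the bound on $k$ can be raised by any method.

Suppose that $n$ flats with independent uniform directions come from at least two clusters of equal size $t\ge2$. The centers are arbitrary, except that they are at least $\Delta$ apart, for a fixed $\Delta>4$. We prove that the number of known features needed for exact clustering is
$$d-k=\frac d{2t}+\Theta\!\left(\sqrt{\frac{d\log n}{t}}+\log n\right).$$
The leading term is half of what the flats of a cluster need in order to determine a point. The lower bound holds regardless of running time, and the matching algorithm takes $n^{O(t)}\mathrm{poly}(d)$ time. For each fixed $\eta>0$, polynomial time suffices when $k\le(1-\frac1{2t}-\eta)d$ and $d$ is at least a constant multiple of $\log n$.

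## 1 Introduction

An incomplete record confines the object it describes to an affine subspace, or flat. Clustering arbitrary flats is hard [9]. Daltrophe, Dolev and Lotker [1] therefore considered random flats, in $m$ groups of equal size, each group meeting its own unit ball. Their algorithm discards the pairs of flats at distance greater than two and groups the midpoints of the other pairs. Their main theorem is stated for $k\le\lfloor d/2\rfloor$ and sufficiently large $d$.

This method cannot go further, since two random $k$-flats intersect when $k\ge d/2$. One may instead test whether a whole candidate cluster of $t=n/m$ flats meets a small ball. That test fails too once $t(d-k)<d$. Then any $t$ flats share a line, so *every* partition into groups of size $t$ fits the data exactly, with centers as far apart as we like.

We show that the true limit lies beyond both of these barriers, and we locate it up to a constant factor in the correction term.

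### Our contributions.

Let $r=d-k$ be the number of known features of a record, and define its *surplus* by
$$q=r-\frac d{2t}.$$
In a $\Delta$-separable instance, the hidden points form $m$ clusters of size $t$ inside unit balls whose centers are at least $\Delta$ apart. Each point is seen as a uniformly oriented flat through it. Section 2 gives the details.

**Theorem 1.** *For every $\Delta>4$ there are $c,C>0$ such that the following holds for all $m,t\ge2$ and $1\le k<d$.*

*(a) If $q\le c\sqrt{r\log n}$, then every algorithm has a $\Delta$-separable instance on which it finds the clusters with probability at most $1/2$. When $r\ge\log n$, this holds with an absolute constant $c$, and with every hidden point at the center of its ball.*

*(b) If $q\ge C\sqrt{r\log n}$, then Algorithm 1 finds the clusters of every $\Delta$-separable instance with probability at least $1-e^{-cq^2/r}\ge1-1/n$, in $n^{O(t)}\mathrm{poly}(d)$ time.*

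Solving for $r$ gives the formula in the abstract.

**Theorem 2.** *For every $\Delta>4$ and $0<\eta<1$ there is a constant $C$ such that the following holds. If $m,t\ge2$, $d\ge C\log n$ and $k\le(1-\frac1{2t}-\eta)d$, then every $\Delta$-separable instance can be clustered with probability at least $1-e^{-d/C}$, in $n^{O(1/\eta)}\mathrm{poly}(d)$ time.*

*Remarks:*

- For $\Delta>4$ and $d\gg\log n$, the fraction $1/2$ of missing features in [1] can thus be raised to any value below $1-\frac m{2n}$, and no further. For clusters of two flats the limit is $3/4$.
- When $r\ge\log n$, no amount of separation helps below the threshold. Neither does a fixed distribution of the points around their centers, such as a truncated normal law, since an algorithm could add such displacements to the flats itself.
- The constant $4$ in Theorem 1(b) cannot be lowered (Proposition 3).

Section 2 fixes the model, and Section 3 proves the lower bound. Section 4 gives the matching algorithm, and Section 5 its polynomial-time variant. Section 6 compares our results with earlier work. The Appendix proves the estimate on which both algorithms rest.

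## 2 Preliminaries

### General notation.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A Gaussian vector or matrix has independent $N(0,1)$ entries. In the proofs, $c$, $C$ and the constants in $O(\cdot)$ and $\lesssim$ are absolute unless stated otherwise. Running times count operations on real numbers, including Gaussian sampling.

### Model assumptions.

Let $n=mt$ with $m,t\ge2$. A *$\Delta$-separable instance* consists of:

- centers $\mathbf c_1,\dots,\mathbf c_m\in\mathbb R^d$ at pairwise distance at least $\Delta$;
- a partition of $[n]$ into clusters $K_1,\dots,K_m$ of size $t$;
- hidden points $x_1,\dots,x_n$ with $|x_i-\mathbf c_a|\le1$ for $i\in K_a$.

The algorithm receives $t$, $\Delta$ and the flats $P_i=x_i+L_i$. The $L_i$ are independent uniformly random $k$-dimensional subspaces, drawn independently of the instance. The goal is to output the partition. This is the model of [1] with centered normal direction coefficients, except that the locations inside the balls are arbitrary.

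### Probabilistic definitions and facts.

We may assume that $P_i$ is given as $\{x:A_ix=b_i\}$, where the $A_i$ are independent $r\times d$ Gaussian matrices and $b_i=A_ix_i$. To generate this form from $P_i$, write an orthonormal basis of $L_i^\perp$ as rows. Multiply on the left by $(YY^T)^{1/2}O$, where $Y$ is a fresh $r\times d$ Gaussian matrix and $O$ is a fresh uniform orthogonal matrix.

For $\tau\ge1$, each of the following holds with probability at least $1-2e^{-\tau}$ (see [12]).

- **(F1)** For a Gaussian vector $g$ and a fixed matrix $X$, we have $|g^TXg-\operatorname{tr}X|\lesssim\|X\|_F\sqrt\tau+\|X\|\tau$.
- **(F2)** The singular values of an $a\times b$ Gaussian matrix, $a\ge b$, are within $\sqrt b+\sqrt{2\tau}$ of $\sqrt a$.
- **(F3)** A $1$-Lipschitz function of a uniform unit vector in $\mathbb R^a$ is within $O(\sqrt{\tau/a})$ of its mean.

We also use two facts about the Kullback–Leibler divergence (see [11]).

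- **Fano.** Suppose that one of $h$ laws is chosen uniformly and is identified with probability $\pi$. Then $\mathrm{kl}(\pi,1/h)$ is at most the average pairwise divergence of the laws. Here $\mathrm{kl}$ is the divergence of Bernoulli laws.
- **Bretagnolle–Huber.** The two error probabilities of a test between $\mu$ and $\mu'$ sum to at least $\frac12e^{-\mathrm{KL}(\mu\|\mu')}$.

## 3 Limits of $k$-flats Clustering

Theorem 1(a) follows from two constructions. In each we draw the instance at random and bound the average success probability. The two supporting propositions appear at the end of the section.

The first construction places the clusters in pairs, with the pairs so far apart that they cannot help one another.

**Lemma 1.** *There is an absolute $c_1>0$ such that the following holds for every $\Delta$. If $q\le c_1\min\{r,\sqrt{r\log n}\}$, then every algorithm succeeds with probability at most $1/2$ on some $\Delta$-separable instance whose hidden points are the centers.*

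*Proof.* Take $\lfloor m/2\rfloor$ disjoint blocks of $2t$ indices. If $m$ is odd, the remaining indices form a cluster at the origin.

We treat the blocks independently. In a block, fix $t-1$ indices and add to them an index $j$ chosen uniformly from the other $t+1$. Put these $t$ points at $Rg+\lambda v$ and the other $t$ at $Rg-\lambda v$, where $g,v$ are independent Gaussian vectors. Since $t\ge2$, the partition determines $j$.

Stack the equations of the block into an $M\times d$ matrix $A$, where $M=2tr$. The right-hand side is
$$b=RAg+\lambda E_jAv,$$
where $E_j$ is diagonal, with entries $+1$ on the rows of the first cluster and $-1$ elsewhere. Let the columns of $Z$ be a uniformly chosen orthonormal basis of $\ker A^T$.

The projection of $b$ on the column space of $A$ is $A(Rg+y)$, where $y$ depends only on $(A,j,v,\lambda)$. As $R\to\infty$, the total variation distance between $Rg+y$ and $Rg$ tends to zero. In the limit this projection can therefore be simulated from $A$ alone, and the data of the block reduce to
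$$(A,\ Z,\ Z^TE_jAv).$$
Choose $\lambda$ and then $R$ so large that the instance is $\Delta$-separable with probability at least $0.99$, and that the reduction of all blocks costs at most $0.01$ in total variation.

Let $\pi$ be the best probability of finding $j$ from the reduced data of one block. The blocks are independent and $0.47/0.99<1/2$, so it suffices to prove that $\pi^{\lfloor m/2\rfloor}\le0.46$.

If $q\le0$, then $Z$ is empty and $\pi=1/(t+1)\le1/3$. Otherwise Proposition 1 gives an event $\mathcal G$ of probability at least $0.99$ that depends only on $A$. Conditioned on $\mathcal G$, the divergence between the laws of the reduced data for any two values of $j$ is at most $\kappa=Cc_1^2\log n$.

Suppose that $m\le100t$. Then $\log n\lesssim\log(t+1)$, while $\mathrm{kl}(0.45,\frac1{t+1})\ge c\log(t+1)$. For small $c_1$, Fano's inequality bounds the success probability given $\mathcal G$ by $0.45$. Hence $\pi\le0.46$.

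Suppose that $m>100t$. Then $n\le m^2$, so $\kappa\le\frac12\log m$ for small $c_1$. Averaging the Bretagnolle–Huber inequality over pairs of values of $j$ gives
$$1-\pi\ge\tfrac{0.99}4e^{-\kappa}\ge\frac1{5\sqrt m}.$$
Since $m>200$, we get $\pi^{\lfloor m/2\rfloor}\le e^{-\sqrt m/15}<0.46$. ∎

The second construction uses the radius of the balls.

**Lemma 2.** *For every $\Delta>4$ there is $c_2=c_2(\Delta)\in(0,1]$ such that, if $r\le c_2\log n$, every algorithm succeeds with probability at most $1/2$ on some $\Delta$-separable instance.*

*Proof.* Place the centers on a line with spacing $\Delta$, and form $\lfloor m/2\rfloor$ disjoint pairs of adjacent clusters. In each pair, match the indices of one cluster with those of the other. Keep one matched couple fixed, and swap each other couple independently with probability $1/2$. Then draw each hidden point uniformly from its ball.

The partition determines all the swaps, and there are $\lfloor m/2\rfloor(t-1)\ge n/6$ couples that may be swapped. Deciding on one couple means testing $\mu_0\otimes\mu_1$ against $\mu_1\otimes\mu_0$, with $\mu_0,\mu_1$ as in Proposition 2. Any such test errs with probability at least $\alpha^2/2$, where $\alpha=(c/\Delta)^r$.

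The couples are independent, so the success probability is at most $e^{-\alpha^2n/12}$. For small $c_2$ we have $\alpha^2\ge n^{-1/2}$, and $n\ge e^{1/c_2}$ is large because $r\ge1$. ∎

*Proof of Theorem 1(a).* Take $c=c_1\sqrt{c_2}$. If $r\le c_2\log n$, apply Lemma 2. Otherwise $q\le c\sqrt{r\log n}\le c_1r$, and Lemma 1 applies. If $r\ge\log n$, then Lemma 1 applies with $c=c_1$. ∎

We now prove the two propositions used above.

**Proposition 1.** *In the notation of Lemma 1, let $\Sigma_j=Z^TE_jAA^TE_jZ$. Suppose that $0<q\le c_1r$ with $c_1$ small. Then the event $\mathcal G$ that $\Sigma_j\succeq\frac M4\mathrm{Id}$ for all $j$ has probability at least $0.99$, and for $j\ne l$,*
$$\mathrm E\big[\mathbf 1_{\mathcal G}\,\mathrm{KL}\big(N(0,\Sigma_j)\,\|\,N(0,\Sigma_l)\big)\big]\lesssim q^2/r.$$

*Proof.* The matrix $Z$ has $\nu=M-d=2tq$ columns, and $1\le\nu\le c_1M$. Let the columns of $Q$ be a uniformly chosen orthonormal basis of the column space of $A$. Then $(Z\,|\,Q)$ is a uniform orthogonal matrix and $AA^T=Q\Omega Q^T$. Here $\Omega$ is independent of $(Z,Q)$ and has the law of $\sum_{s=1}^Mg_sg_s^T$, for independent Gaussian vectors $g_s\in\mathbb R^d$.

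Put $X_j=Z^TE_jQ$ and $C_j=Z^TE_jZ$. Then
$$\Sigma_j=X_j\Omega X_j^T,\qquad X_jX_j^T=\mathrm{Id}-C_j^2 .$$

To bound $\Pr(\mathcal G)$, represent $Z$ as $Y(Y^TY)^{-1/2}$ with $Y$ Gaussian. The signs of $E_j$ split the rows of $Y$ into two halves. By (F2), with probability $1-O(e^{-cM})$ the singular values of both halves lie between $0.9\sqrt{M/2}$ and $1.1\sqrt{M/2}$. In that case $\|C_j\|\le1/4$.

Given $(Z,Q)$, the matrix $\Sigma_j$ is Wishart with $M$ degrees of freedom and scale $\mathrm{Id}-C_j^2$. A second use of (F2) gives $\Sigma_j\succeq\frac M4\mathrm{Id}$ with probability $1-O(e^{-cM})$. There are $t+1\le M$ values of $j$, and $M\ge1/c_1$. Hence $\Pr(\mathcal G)\ge0.99$.

On $\mathcal G$, the sum of the divergences in the two directions is
$$\tfrac12\operatorname{tr}\big[\Sigma_l^{-1}(\Sigma_j-\Sigma_l)\Sigma_j^{-1}(\Sigma_j-\Sigma_l)\big]\le8M^{-2}\|\Sigma_j-\Sigma_l\|_F^2 .$$
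With $\Omega_0=\Omega-M\,\mathrm{Id}$,
$$\Sigma_j-\Sigma_l=M(C_l^2-C_j^2)+(X_j-X_l)\Omega_0X_j^T+X_l\Omega_0(X_j-X_l)^T.\tag{1}$$

The matrix $E_j-E_l$ has trace zero and squared Frobenius norm $8r$. So each of the $\nu^2$ entries of $C_j-C_l$ has second moment $O(r/M^2)$. Also $\|C_l^2-C_j^2\|_F\le2\|C_j-C_l\|_F$.

Next, $\mathrm E\|X_j-X_l\|_F^2\le8r\nu/M$ and $\|X_j\|_F^2\le\nu$. For fixed matrices $X,X'$,
$$\mathrm E\|X\Omega_0X'^T\|_F^2\le M\,\mathrm E\big[|Xg_1|^2|X'g_1|^2\big]\le3M\|X\|_F^2\|X'\|_F^2 .$$
Thus each term of (1) has expected squared norm $O(r\nu^2)$. Since $\nu/M=q/r$, the claim follows. ∎

**Proposition 2.** *Take two unit balls with centers at distance $\Delta\ge1$. Let $\mu_0,\mu_1$ be the laws of a uniformly oriented $k$-flat through a uniform point of each ball, where $1\le k<d$. Then $1-\mathrm{TV}(\mu_0,\mu_1)\ge(c/\Delta)^r$.*

*Proof.* Let $X$ be uniform in the unit ball, and let $\Pi$ be an orthogonal projection of rank $r$. The density of $\Pi X$ is proportional to $(1-|y|^2)^{k/2}$, so it is radially decreasing. Two translates of this density at distance $h$ therefore have overlap $\Pr(|X_1|\ge h/2)$. Given the direction of the flat, $\mu_0$ and $\mu_1$ are two such translates. The random ratio $h/\Delta$ has the law of $|\Pi X|/|X|$.

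Put $a=\frac14\sqrt{r/d}$. On $[0,1/2]$, the density of $X_1$ at $s$ is at least $c\sqrt d\,e^{-ds^2}$. Integrating over $[a,2a]$ gives $\Pr(|X_1|\ge a)\ge ce^{-r/4}$. It remains to bound $\Pr(h\le2a)$ from below.

Markov's inequality gives $\Pr(|\Pi X|\le8a)\ge3/4$. By radial monotonicity,
$$\Pr(|\Pi X|\le a/\Delta)\ge\tfrac34(8\Delta)^{-r}.$$
Given such a value of $\Pi X$, the other $k$ coordinates are uniform in a ball of radius at least $\sqrt3/2$. So $|X|\ge1/2$ with conditional probability at least $0.4$. Hence $\Pr(h\le2a)\ge0.3(8\Delta)^{-r}$. ∎

Finally, we justify the assumption on $\Delta$.

**Proposition 3.** *If $\Delta\le4\cos^2(\pi/2m)$, then every algorithm succeeds with probability at most $1/2$ on some $\Delta$-separable instance, even if it is given the hidden points.*

*Proof.* Put $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$ points alternately on the vertices of a regular $2m$-gon with side $2$. Each of the two perfect matchings formed by sides defines a partition, with centers at the midpoints of those sides. In both cases the closest centers are $4\cos^2(\pi/2m)$ apart. ∎

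## 4 Algorithm

In [1], the midpoint of two flats is obtained by least squares. We solve the least squares problem for the flats of *two candidate clusters* together, and we keep the residual instead of the solution.

For a set $I$ of $N$ indices, stack the equations into an $M\times d$ matrix $A$ and a vector $b$. Put
$$M=Nr,\qquad\nu=M-d,\qquad\theta=\nu/M,$$
and assume $\nu>0$. Let $z=b-A\hat x$, where $\hat x$ minimizes $|b-Ax|$. For $U\subseteq I$, write $u=|U|/N$; likewise $w=|W|/N$ and $w'=|W'|/N$. For a vector or matrix with $M$ rows, the subscript $U$ means that the rows of flats outside $U$ are replaced by zero.

We want to estimate two quantities. One is $\rho^2$, the mean squared distance of the points $x_i$, $i\in I$, from their centroid. The other is, for disjoint $W,W'\subseteq I$,
$$\Lambda(W,W')=\frac1{|W||W'|}\sum_{i\in W,\,j\in W'}|x_i-x_j|^2 .$$
With $a=z_W-wz$ and $a'=z_{W'}-w'z$, our estimates are
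$$\hat\rho^2=\frac{|z|^2}\nu,\qquad
\hat\Lambda(W,W')=2\hat\rho^2+\frac{\langle a,z\rangle}{\theta\nu w}+\frac{\langle a',z\rangle}{\theta\nu w'}-\frac{2\,a^T(AA^T-d\,\mathrm{Id})a'}{\nu^2ww'}.\tag{2}$$

Let $1\le\ell\le r$ be a parameter, and put $\delta=\sqrt{\ell/r}$. Let $\mathcal E$ be the event that, for every $i\in[n]$ and all $y,y'\in\{x_j-x_i:j\in[n]\}$,
$$|\langle A_iy,A_iy'\rangle-r\langle y,y'\rangle|\le C\delta r|y||y'|.$$
By (F1), $\Pr(\mathcal E)\ge1-2n^3e^{-\ell}$.

**Lemma 3.** *There is an absolute $c_3\in(0,1)$ such that the following holds for arbitrary hidden points. Fix $I$ and $0<\gamma\le1$ with $\delta\le c_3\gamma\theta$. Fix disjoint $W,W'\subseteq I$ with $1\le|W|\le|W'|$ and $|W'|\ge N/4$. Then the probability that $\mathcal E$ holds but*
$$|\hat\rho^2-\rho^2|\le\gamma\rho^2,\qquad|\hat\Lambda-\Lambda|\le\gamma(\rho^2+\Lambda)\tag{3}$$
*fails is $O(e^{-\ell|W|})$.*

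The proof is in the Appendix. The factor $|W|$ in the exponent will pay for a union bound over all candidate clusters.

Set $\gamma=\frac1{12}\big(1-\frac4{(\Delta-2)^2}\big)$. For $D\ge\Delta>4$ we have $4\le(D-2)^2$ and $D+2\le3(D-2)$. Hence
$$4+4\gamma+\gamma(D+2)^2<(1-\gamma)(D-2)^2 .\tag{4}$$

Let $S,T$ be disjoint index sets of equal size, at least two. A *cut* of $(S,T)$ is a partition of $S$, or of $T$, into parts with $1\le|W|\le|W'|$. Using $I=S\cup T$, define the score
$$\Phi(S,T)=2\gamma\hat\rho^2+\max_{\text{cuts}}\hat\Lambda(W,W').$$
Call a cut *accurate* if it satisfies (3). Two consequences of (3) are immediate.

1. If a cut is accurate, then $\Phi\ge(1-\gamma)\Lambda(W,W')$.
2. If all cuts are accurate and each of $S,T$ lies inside a cluster, then $\Phi\le4+4\gamma+4\gamma\rho^2$.

> **Algorithm 1** Clustering by residuals of pairs of groups
>
> **Require:** $n$ flats, the cluster size $t$, the separation $\Delta$.
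> **Ensure:** a partition into $m$ clusters.
>
> 1. $\mathcal R\gets[n]$.
> 2. While $|\mathcal R|\ge2t$: find disjoint $t$-subsets $S,T\subseteq\mathcal R$ that minimize $\Phi(S,T)$, output both, and remove them from $\mathcal R$.
> 3. If $\mathcal R\ne\emptyset$, output $\mathcal R$.

*Proof of Theorem 1(b).* There are $n^{O(t)}$ pairs and cuts, which gives the running time. Here $N=2t$ and $\theta=q/r$. Take $\ell=(c_3\gamma)^2q^2/r$, so that $\delta=c_3\gamma\theta$. By choosing the constant $C$ of the theorem large, we make $\ell/\log n$ as large as we need.

The *defect* of a $t$-set is $t$ minus its largest intersection with a cluster. The defect of a pair $(S,T)$ is the larger of the two defects. For $s\ge1$, at most $m\sum_{j\le s}(tn)^j\le n^{3s}$ sets have defect at most $s$. So at most $n^{6s}$ pairs have defect $s$.

A pair of defect $s\ge1$ has a cut with $|W|\ge s/3$ such that no cluster meets both sides. To see this, split its member of defect $s$ into pieces according to the clusters. If the largest piece has size at least $t/3$, cut it from the rest. Otherwise, collect pieces until their total size first reaches $t/3$. Designate one such cut for each pair. This choice does not depend on the flats.

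Consider the event that all designated cuts, and all cuts of pairs of true clusters, are accurate. By Lemma 3, it fails with probability at most
$$2n^3e^{-\ell}+O\Big(\sum_{s\ge1}n^{6s}e^{-\ell s/3}+\sum_{j\ge1}n^{2+j}e^{-\ell j}\Big)\le e^{-\ell/6}.$$

Assume that this event holds, and that $\mathcal R$ is a union of at least two clusters. Let $D\ge\Delta$ be the least distance between their centers. A pair of clusters attaining $D$ has $\rho\le D/2+1$, so its score is at most the left side of (4).

A pair in $\mathcal R$ with positive defect has $\Lambda\ge(D-2)^2$ on its designated cut, so its score is at least the right side of (4). The minimizer is therefore a pair of true clusters, and induction completes the proof. ∎

## 5 Clustering in polynomial time

When the surplus is a fixed fraction of $d$, it is enough to score groups of bounded size.

*Proof of Theorem 2.* We have $r\ge q\ge\eta d$, so $q^2/r\ge\eta^2d$. Let $t_0=\lceil1/\eta\rceil+1$. If $t<2t_0$, apply Theorem 1(b).

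Otherwise, compute $\Phi(S,T)$ for all disjoint sets $S,T$ of size $t_0$. Here $\theta=1-d/(2t_0r)\ge1/2$, so Lemma 3 applies with $\ell=(c_3\gamma)^2r/4$. There are $n^{O(t_0)}$ cuts in total. If $d/\log n$ is large in terms of $\eta$ and $\Delta$, all of them are accurate with probability at least $1-e^{-\ell/2}$.

Accept a pair if $\Phi(S,T)<(1-\gamma)(\Delta-2)^2$. If $S$ meets two clusters, some cut has $\Lambda\ge(\Delta-2)^2$, and the pair is rejected. If $S\cup T$ lies in one cluster, then $\rho\le1$, and the pair is accepted by (4). Since $t\ge2t_0$ and $t_0\ge2$, two indices belong to the same cluster exactly when both lie in the set $S$ of some accepted pair. ∎

## 6 Discussion

Flats as a model of incomplete data go back to Gao, Langberg and Schulman [6], and the worst-case clustering problem was studied by Lee and Schulman [9]. These works minimize the distance of the flats from the centers. For $r<d/t$, that objective vanishes on every partition into groups of size $t$. Theorem 1(b) recovers the clusters in part of this range by using the independence of the directions from the hidden points.

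Gao and Wang [5] test whether two regression samples with *known* membership have the same coefficients. They remove the common part of the coefficients by projecting on the orthogonal complement of the pooled design. They also observe that nothing can be learned unless the pooled sample is larger than the dimension. The reduction in Lemma 1 is their projection, and its case $q\le0$ is essentially their observation. Our contribution is the treatment of unknown membership and many clusters, with matching bounds on the surplus.

Kong et al. [7] study mixtures of regressions observed in batches, which correspond to random flats. They assume bounded regression vectors and use a total number of equations of order at least $dm^2$. When $d/t\gg\log n$, Theorem 1 needs $(\frac12+o(1))dm$ equations, although it recovers only the partition and may take superpolynomial time. Quadratic statistics like the last term of (2) were used by Dicker [2] and by Kong and Valiant [8] to estimate the norm of a regression vector without estimating the vector.

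The closest threshold result that we know is due to Even [3], for Gaussian mixtures with randomly erased coordinates. Up to logarithmic factors, partial recovery there needs $\log m+\sqrt{d\log m/t}$ observed entries per point. The upper bound assumes that the norms of the centers are at most of the order of their separation. The centers in [1] have no such bound, and Lemma 1 exploits this freedom to force the term $d/(2t)$.

Our correction term has the same form as the squared separation needed for exact recovery of fully observed Gaussian mixtures [4, 10]. The surplus $q$ plays the role of that squared separation.

## 7 Conclusion

For uniformly oriented flats in clusters of equal size, with a fixed separation $\Delta>4$, exact clustering becomes possible when the equations of two clusters outnumber the dimension by a margin of order $t\sqrt{(d-k)\log n}$. This determines how far the restriction $k\le d/2$ of [1] can be relaxed.

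We have not determined the constant in the margin, nor treated clusters of different sizes. It also remains open whether the threshold itself can be reached in polynomial time when the cluster size grows.

## Appendix: The residual of a group of flats

We prove Lemma 3. Put $\varepsilon=\delta/\theta\le c_3\gamma$, so that $\delta M=\varepsilon\nu$. It suffices to prove (3) with $O(\varepsilon)$ in place of $\gamma$.

A translation of all hidden points does not change $z$, so assume $\sum_{i\in I}x_i=0$. If $\rho=0$, all the quantities vanish. Otherwise, scale so that $\rho=1$. For $U\subseteq I$, let $\rho_U^2$ be the mean of $|x_i|^2$ over $U$, and put
$$\sigma_U^2=1+\rho_U^2,\qquad\sigma=\sigma_W,\qquad W^c=I\setminus W.$$
Let $\bar x,\bar x'$ be the centroids of $W,W'$. Since $u\sigma_U^2\le2$, we have $\sigma_{W'},\sigma_{W^c}=O(1)$. Also,
$$\Lambda=\rho_W^2+\rho_{W'}^2-2\langle\bar x,\bar x'\rangle,\qquad\sigma^2\le1+2\Lambda+2\rho_{W'}^2\lesssim1+\Lambda.\tag{5}$$

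We apply (F1)–(F3) a bounded number of times, always with
$$\tau=\ell|W|=\delta^2wM .$$
Each application discards an event of probability $O(e^{-\tau})$. We use the inequalities of $\mathcal E$, but never condition on it.

Let $V$ be the span of the points $x_i$, $i\in I$. Put $p=\dim V$ and $d'=d-p$, and note that $1\le p\le N\le\delta^2M$. In a basis adapted to $V$, write $A=(G\,|\,H)$, where $G$ and $H$ are independent Gaussian matrices with $p$ and $d'$ columns. Then $b_i=G_ix_i$ depends only on $G$. We remove the columns of $G$ from $b$ first, and those of $H$ afterwards.

### Step 1: the columns of $G$.

Put $\Gamma_U=G_U^TG_U$ and $\Gamma=G^TG$. Since $|W^c|\ge N/2$, (F1) and (F2) give
$$\|G\|^2\lesssim M,\qquad\Gamma\succeq\Gamma_{W^c}\succeq\tfrac M4\mathrm{Id},\qquad\operatorname{tr}\Gamma_U\lesssim Mup\quad(U=W,W').\tag{6}$$

The vectors $-x_i$ and $\bar x'-x_i$ are the averages of $x_j-x_i$ over $j\in I$ and $j\in W'$. Averaging the inequalities of $\mathcal E$ therefore gives
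$$|b_i|^2=r|x_i|^2+O\big(\delta r(1+|x_i|^2)\big),\qquad\langle b_i,G_i\bar x'\rangle=r\langle x_i,\bar x'\rangle+O\big(\delta r(1+|x_i|^2)\big).\tag{7}$$

Let $h_U=\sum_{i\in U}(G_i^Tb_i-rx_i)$. We claim that
$$|h_U|\lesssim\delta M\sqrt u\,\sigma_U\qquad(U=W,W',W^c).\tag{8}$$
Terms with $x_i=0$ vanish. For the others, $G_i^Tb_i=Y_ix_i+|b_i|g_i$. Here the $Y_i=|b_i|^2/|x_i|^2$ are independent $\chi^2_r$ variables, and the $g_i$ are Gaussian in $V\cap x_i^\perp$, independent of each other and of $b$. We bound three contributions to $h_U$.

- Conditioning on $b$ gives $\big|\sum_{i\in U}|b_i|g_i\big|\lesssim|b_U|(\sqrt p+\sqrt\tau)\lesssim\delta M\sqrt u\,\sigma_U$.
- If $|x_i|\ge1$, then (7) gives $|Y_i-r|\lesssim\delta r$. These terms $(Y_i-r)x_i$ contribute $O(\delta Mu\sigma_U)$.
- The terms with $|x_i|<1$ contribute at most $\sum_{i\in U}|Y_i-r|$. Since $\mathrm Ee^{\delta|Y_i-r|}\le2e^{2\ell}$, this sum exceeds $4\delta r|U|=4\delta Mu$ with probability at most $(2e^{-2\ell})^{|U|}\le e^{-\tau}$.

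This proves (8).

The residual of $b$ with respect to $G$ is $b^*=b-G\xi$. As the points are centered, $\xi=\Gamma^{-1}(h_W+h_{W^c})$. We compare $\xi$ with $\xi_0=\Gamma_{W^c}^{-1}h_{W^c}$, which is independent of $G_W$ and satisfies $|\xi_0|\lesssim\delta$.

For any given vector $y$ independent of $G_W$, (F1) gives
$$|G_Wy|\lesssim\sqrt{Mw}\,|y|.\tag{9}$$
Apply this to $\xi_0$ in the identity $\xi-\xi_0=\Gamma^{-1}(h_W-G_W^TG_W\xi_0)$. We get
$$|\xi-\xi_0|\lesssim\delta\sqrt w\,\sigma,\qquad|\xi|\lesssim\delta,\qquad|G_W\xi|\lesssim\delta\sqrt{Mw}\,\sigma .$$
Put $\beta=b^*/|b^*|$. Together with (7), these bounds yield
$$|b^*|^2=M(1+O(\delta)),\qquad|\beta_U|^2=u\rho_U^2+O(\delta u\sigma_U^2)\quad(U=W,W').\tag{10}$$

Next let $J=G_WG_{W'}^T$. We have
$$G_{W'}^Tb^*=Mw'\bar x'+(h_{W'}-\Gamma_{W'}\xi_0)-\Gamma_{W'}(\xi-\xi_0).$$
The middle term is independent of $G_W$ and has norm $O(\delta M)$. The last term has norm $O(\delta M\sqrt w\,\sigma)$. Using (9) for the former and (6) for the latter,
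$$|Jb^*-Mw'G_W\bar x'|\lesssim\delta M^{3/2}\sqrt w\,\sigma .$$
By (9), $|G_W\bar x'|\lesssim\sqrt{Mw}$. By (7) and the bound on $|G_W\xi|$,
$$\langle b^*_W,G_W\bar x'\rangle=Mw\langle\bar x,\bar x'\rangle+O(\delta Mw\sigma^2).$$
Also $|J^T\beta|\le\|G\|^2|\beta_W|$. Since $Jb^*$ is supported on the rows of $W$, we conclude that
$$\beta^TJ\beta=Mww'\langle\bar x,\bar x'\rangle+O(\delta Mw\sigma^2),\qquad|J\beta|+|J^T\beta|\lesssim M\sqrt w\,\sigma .\tag{11}$$

### Step 2: the columns of $H$.

Condition on $G$. Let $\mathcal H$ be the orthogonal complement of its column space, of dimension $M'=M-p=\nu+d'$. Let $X$ be the projection of $H$ on $\mathcal H$. Then $z$ is the projection of $b^*$ on $\mathcal H\cap\ker X^T$, which is a uniform $\nu$-dimensional subspace of $\mathcal H$. Thus
$$|z|^2=B|b^*|^2,\qquad\zeta:=z/|z|=\sqrt B\,\beta+\sqrt{1-B}\,\omega .$$
Here $B$ has the law of $\chi^2_\nu/(\chi^2_\nu+\chi^2_{d'})$, and $\omega$ is a uniform unit vector of $\mathcal H\cap\beta^\perp$. If $d'=0$, then $B=1$ and we draw $\omega$ separately.

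Since $\sqrt{\tau/\nu}\le\varepsilon$, (F1) and (10) give
$$B=\theta(1+O(\varepsilon)),\qquad\hat\rho^2=1+O(\varepsilon).\tag{12}$$
This is the first half of (3).

The projection on $\mathcal H\cap\beta^\perp$ is $\Pi=\mathrm{Id}-G\Gamma^{-1}G^T-\beta\beta^T$. We may write $\omega=\Pi g/|\Pi g|$ with $g$ Gaussian, and $|\Pi g|^2=M(1+O(\delta))$. For $U=W,W'$, the diagonal entries of $\Pi$ in the rows of $U$ sum to
$$Mu-\operatorname{tr}(\Gamma^{-1}\Gamma_U)-|\beta_U|^2=Mu(1+O(\delta^2)),$$
by (6) and $\delta^2Mu\ge1$. So (F1) and (F3) give
$$|\omega_U|^2=u(1+O(\delta)),\qquad|\langle\beta_U,\omega\rangle|\lesssim\delta u\sigma_U.\tag{13}$$

We have $\operatorname{tr}J=0$, $\|J\|\lesssim M$ and $\|J\|_F\lesssim M\sqrt{wp}$. By (6) and (11),
$$|\operatorname{tr}(\Pi J)|\le|\operatorname{tr}(\Gamma^{-1}\Gamma_W\Gamma_{W'})|+|\beta^TJ\beta|\lesssim Mwp\,\sigma^2 .$$
Hence (F1) gives $|\omega^TJ\omega|\lesssim\delta^2Mw\sigma^2$. By (F3) and (11), both $\omega^TJ\beta$ and $\beta^TJ\omega$ are $O(\delta Mw\sigma)$. Therefore
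$$\zeta^TJ\zeta=\nu ww'\langle\bar x,\bar x'\rangle+O(\varepsilon\nu w\sigma^2).\tag{14}$$

Let $f=\sqrt{1-B}\,\beta-\sqrt B\,\omega$, a unit vector orthogonal to $\zeta$. For $U=W,W'$, put $y^U=\zeta_U-u\zeta$ and $\lambda_U=\rho_U^2-1$. Then $a=|z|y^W$ and $a'=|z|y^{W'}$. From (10) and (13),
$$\begin{aligned}\langle y^U,\zeta\rangle&=Bu\lambda_U+O(\delta u\sigma_U^2),\\ \langle y^U,f\rangle&=\sqrt{B(1-B)}\,u\lambda_U+O(\delta u\sigma_U^2).\end{aligned}\tag{15}$$
The same estimates give $|\zeta_U|^2\lesssim u\sigma_U^2$. It follows that $|y^U|\lesssim\sqrt u\,\sigma_U$ and $|\langle y^W,y^{W'}\rangle|\lesssim w\sigma^2$.

### Step 3: the quadratic form of $H$.

Suppose that $d'\ge1$. We claim that, for a given unit vector $y$ determined by $(G,z)$, with probability $1-O(e^{-\tau})$,
$$y^T(HH^T-d'\mathrm{Id})y=-d'\langle y,\zeta\rangle^2+\nu\langle y,f\rangle^2+O(\sqrt{M\tau}).\tag{16}$$

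Write $y=y_0+\langle y,\zeta\rangle\zeta+sf+y_1$, with $y_0\in\mathcal H^\perp$ and $y_1\in\mathcal H_1:=\mathcal H\cap\{\zeta,f\}^\perp$. Let $\Omega=XX^T$. Then $\Omega\zeta=0$, and $\|\Omega\|\lesssim M$ by (F2). Given $(G,X)$, the vector $H^Ty_0$ is normal with covariance $|y_0|^2\mathrm{Id}$. Hence
$$|H^Ty|^2=d'|y_0|^2+(sf+y_1)^T\Omega(sf+y_1)+O(\sqrt{M\tau}).$$

Given $(G,z)$, the law of $\Omega$ is invariant under conjugation by orthogonal maps of $\mathcal H_1$, since these fix $b^*$ and $z$. We may therefore replace $y_1$ by an independent uniform vector of the same length in $\mathcal H_1$. By (F3), the middle term equals
$$s^2f^T\Omega f+|y_1|^2\,\frac{\operatorname{tr}\Omega-f^T\Omega f}{M'-2}+O(\sqrt{M\tau}).$$

The vector $f$ is parallel to $b^*-z$. So it lies in the range of $X$, and is determined by that range and $G$. Given the range, $\Omega$ restricted to it is a standard Wishart matrix with $M'$ degrees of freedom. Thus $f^T\Omega f\sim\chi^2_{M'}$, while $\operatorname{tr}\Omega\sim\chi^2_{M'd'}$. By (F1), the last display equals $s^2M'+d'|y_1|^2+O(\sqrt{M\tau})$. Since $M'=d'+\nu$, this proves (16).

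Now polarize (16) in the directions of $y^W$ and $y^{W'}$. The error is $O(\sqrt{M\tau}\,|y^W||y^{W'}|)=O(\delta Mw\sigma)$. Inserting (15), we obtain
$$(y^W)^T(HH^T-d'\mathrm{Id})y^{W'}=ww'\lambda_W\lambda_{W'}B(\nu-M'B)+O(\delta Mw\sigma^2)=O(\varepsilon\nu w\sigma^2),\tag{17}$$
because $\nu-M'B=O(\varepsilon\nu)$ by (12). If $d'=0$, the left side of (17) is zero.

### Step 4: the estimate.

Since $G^T\zeta=0$, we have $(y^W)^TGG^Ty^{W'}=\zeta^TJ\zeta$. Also $p\,|\langle y^W,y^{W'}\rangle|\lesssim\delta Mw\sigma^2$. Combining (14) and (17), and using $|z|^2=\nu(1+O(\varepsilon))$ and $w'\ge1/4$, we get
$$\frac{a^T(AA^T-d\,\mathrm{Id})a'}{\nu^2ww'}=\langle\bar x,\bar x'\rangle+O(\varepsilon\sigma^2).$$
By (12) and (15),
$$\hat\rho^2+\frac{\langle a,z\rangle}{\theta\nu w}=\rho_W^2+O(\varepsilon\sigma^2),\qquad\hat\rho^2+\frac{\langle a',z\rangle}{\theta\nu w'}=\rho_{W'}^2+O(\varepsilon).$$
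Substituting into (2) and using (5) gives $|\hat\Lambda-\Lambda|\lesssim\varepsilon(1+\Lambda)$. For small enough $c_3$, this is the second half of (3). ∎
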